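# A short proof of probabilistic lower bounds for shallow perceptron networks

Claude

*Autonomous unpublished manuscript*

**Highlights**

- A self-contained proof of the Kůrková–Sanguineti lower bound, with its original constants.
- One elementary lemma, used for both layers, replaces the counting of regions of hyperplane arrangements.
- The bound on the probability of exceptional functions is improved to its square.

**Abstract.** Errors in approximation of random binary-valued functions on finite domains by shallow signum perceptron networks are considered. A short proof is given of the lower bound of Kůrková and Sanguineti (2017). It needs neither Schläfli's theorem, nor the Sauer–Shelah lemma, nor estimates of sums of binomial coefficients. It is shown that an estimate of the number of input–output functions may lose a square without affecting the conclusion. Such an estimate is obtained by describing each unit by a few interpolation conditions. Two corrections to the printed statement are made and proven to be necessary.

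*Keywords:* Shallow networks; Signum perceptrons; Random classifiers; Lower bounds on approximation errors

## 1. Introduction

A network with one hidden layer of perceptrons can represent every function on a finite domain if it has as many units as the domain has points (Ito, 1992). On large domains such networks are impractical, and so one asks what much smaller networks can achieve.

Kůrková and Sanguineti (2017) answered that, for most binary-valued functions, small networks do little better than guessing. Let $S_n$ be the set of functions computed on an $m$-point set $X\subset\mathbb R^d$ by networks with $n$ hidden signum perceptrons and a threshold output. Their main result (Theorem 6.1) is the estimate

$$
\Pr\Big(\|f-S_n\|_p^p\ge(1-\lambda)m\Big)\ \ge\ 1-K e^{-m\lambda^2/4},
\qquad K:=2\,\frac{(nm)^{n\bar d-1}}{(n\bar d-1)!}, \tag{1}
$$

where $f:X\to\{-1,1\}$ is uniformly random, $\bar d=d+2$, $\lambda>0$, and $p\in\{1,2\}$. The printed statement omits the exponent $p$ on the norm and does not assume $m\ge d+2$. It is false without either correction, and the condition on $m$ discards only parameters for which (1) is false or trivial (Proposition 5.3).

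The original argument counts regions cut out by hyperplanes in the space of network parameters. Kůrková and Sanguineti (2023, 2025) later derived related results for deep networks from McDiarmid's inequality and known bounds on growth functions. For threshold networks, the shortest earlier route that we know uses the bound of Baum and Haussler (1989), which multiplies the numbers of functions computable by individual units (see also Baldi & Vershynin, 2019). Most of its work lies in the count for one unit. This is obtained by induction, through the theorem of Schläfli (1901) (see Cover, 1965) or the lemma of Sauer (1972) and Shelah (1972), followed by an estimate of a binomial sum.

In this paper, we show that these sharp counts are unnecessary. A probability never exceeds its square root, and for this reason (1) follows already from $\operatorname{card}S_n\le K^2$. This leaves enough room to describe each unit simply by a vertex of a polyhedron. The vertex idea is classical in threshold logic (Muroga, Toda, & Takasu, 1961), and Bakshi, Jayaram, and Woodruff (2019) used it to enumerate sign patterns of a subspace. Our contribution is to show that it yields (1) with its exact constants. No external result is used beyond Markov's inequality and the inequality of arithmetic and geometric means (AM–GM).

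Section 2 fixes notation. Section 3 reduces the problem to counting, Section 4 does the counting, and Section 5 proves (1). Section 6 compares the proof with earlier ones, and Section 7 concludes.

## 2. Preliminaries

Throughout, $d,m,n$ are positive integers, $\bar d:=d+2$, and $X\subset\mathbb R^d$ has $m$ points. We write $\mathcal F(X)$ for the space of real-valued functions on $X$ and $\mathcal B(X)$ for the set of those with values in $\{-1,1\}$. We put

$$
\langle f,h\rangle:=\sum_{x\in X}f(x)h(x),\qquad
\|f\|_p^p:=\sum_{x\in X}|f(x)|^p,\qquad
\|f-S\|_p:=\inf_{h\in S}\|f-h\|_p .
$$

Probabilities refer to $f$ drawn uniformly from $\mathcal B(X)$, so the values $f(x)$ are independent fair signs.

Let $\operatorname{sgn}(t):=1$ for $t\ge0$ and $\operatorname{sgn}(t):=-1$ for $t<0$. For $V\subseteq\mathcal F(X)$, let $\operatorname{sgn}V:=\{\operatorname{sgn}\circ\, u\mid u\in V\}$. The *dictionary of signum perceptrons* is $P_d(X):=\operatorname{sgn}A$, where $A$ is the space of affine functions restricted to $X$. Note that $\dim A\le d+1$. *Shallow networks* with $n$ hidden units and a linear or a threshold output compute, respectively, the sets

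$$
\operatorname{span}_nP_d(X):=\bigcup_{g_1,\dots,g_n\in P_d(X)}\operatorname{span}\{g_1,\dots,g_n\},
\qquad
S_n:=\operatorname{sgn}\operatorname{span}_nP_d(X).
$$

We use twice that $N^j/j!$ is nondecreasing in the integer $j$ for $0\le j\le N$.

## 3. Lower bounds for approximation by finite sets

Part (i) of the next proposition is the standard exponential-moment estimate (Chernoff, 1952; Hoeffding, 1963). Part (ii) is the form that tolerates a rough count.

**Proposition 3.1.** *Let $S\subseteq\mathcal B(X)$ be nonempty, $\lambda>0$, $p\in\{1,2\}$, and $q:=\Pr\big(\|f-S\|_p^p<(1-\lambda)m\big)$. Then*

$$
\text{(i)}\quad q\le \operatorname{card}S\; e^{-m\lambda^2/2};
\qquad\qquad
\text{(ii)}\quad q\le \sqrt{\operatorname{card}S}\; e^{-m\lambda^2/4}.
$$

**Proof.** For $h\in S$ we have $\|f-h\|_p^p\ge\|f-h\|_1=m-\langle f,h\rangle$. So the event in question forces $\langle f,h\rangle>\lambda m$ for some $h\in S$. By Markov's inequality and independence,

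$$
q\le\sum_{h\in S}e^{-\lambda^2m}\,E\,e^{\lambda\langle f,h\rangle}
=\operatorname{card}S\;e^{-\lambda^2m}(\cosh\lambda)^m .
$$

Comparison of Taylor coefficients gives $\cosh\lambda\le e^{\lambda^2/2}$, which proves (i). As $q\le\sqrt q$, (ii) follows. □

## 4. Sizes of sets of input–output functions

Every unit, hidden or output, takes the sign of a function from a linear space of small dimension. The following lemma shows that this function can be chosen to be determined by a few values, each equal to $-1$ or $0$. It is a version of the vertex count credited in Section 1.

**Lemma 4.1.** *If $V$ is a linear subspace of $\mathcal F(X)$ of dimension $r$, then*

$$
\operatorname{card}\operatorname{sgn}V\le 2^r\binom mr\le\frac{(2m)^r}{r!}.
$$

**Proof.** Let $h\in\operatorname{sgn}V$. By scaling, some $u\in V$ satisfies

$$
u(x)\ge0\ \text{ where } h(x)=1,\qquad u(x)\le-1\ \text{ where } h(x)=-1. \tag{2}
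$$

Choose such a $u$ for which the set $T$ of points with equality in (2) is largest.

Suppose that a nonzero $v\in V$ vanishes on $T$. The numbers $t$ for which $u+tv$ satisfies (2) form a closed interval that contains $0$ and is not all of $\mathbb R$. At an endpoint of this interval, equality holds at some $x$ with $v(x)\ne0$, and it still holds on $T$. This contradicts the choice of $u$.

Hence the evaluations at points of $T$ span the dual of $V$, and some $r$ of them form a basis. These $r$ points, together with the values of $u$ at them, determine $u$ and thus $h=\operatorname{sgn}u$. There are at most $\binom mr$ choices of the points and $2^r$ choices of the values, which lie in $\{-1,0\}$. □

We apply the lemma to one layer after the other, following Baum and Haussler (1989).

**Theorem 4.2.** *For all $d,m,n$, one has $\operatorname{card}S_n\le(2m)^{n\bar d}$. If $m\ge d+1$, then*

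$$
\operatorname{card}S_n\le\left(\frac{(2m)^{d+2}}{(d+1)!}\right)^{n}.
$$

**Proof.** By Lemma 4.1, each $n$-tuple $g_1,\dots,g_n\in P_d(X)$ contributes at most $(2m)^n$ functions to $S_n$. So $\operatorname{card}S_n\le(2m\operatorname{card}P_d(X))^n$. By the same lemma, $\operatorname{card}P_d(X)\le(2m)^r/r!$ with $r=\dim A\le d+1$. This is at most $(2m)^{d+1}$, and it is at most $(2m)^{d+1}/(d+1)!$ when $m\ge d+1$. □

## 5. Lower bounds on errors of shallow signum perceptron networks

Proposition 3.1 and Theorem 4.2 already show that small networks approximate almost no function well. To obtain (1), it remains only to compare constants.

**Theorem 5.1.** *Let $X\subset\mathbb R^d$ with $\operatorname{card}X=m\ge d+2$, let $n$ be a positive integer, $\lambda>0$, and $p\in\{1,2\}$. Then*

$$
\Pr\Big(\|f-S_n\|_p^p\ge(1-\lambda)m\Big)\ \ge\ 1-2\,\frac{(nm)^{n\bar d-1}}{(n\bar d-1)!}\,e^{-m\lambda^2/4}.
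$$

*The inequality remains true when the subtracted term is replaced by its square.*

**Proof.** By Proposition 3.1, both claims follow from $\operatorname{card}S_n\le K^2$. Put $k:=d+1$ and let $a:=2m^k/k!$ be the value of $K$ for $n=1$. We show that $\operatorname{card}S_n\le a^{2n}$ and $a^n\le K$.

If $m\ge d+3$, then AM–GM applied to $2,\dots,k$ gives $k!\le(m/2)^{k-1}$, that is, $2^km\le a$. So Theorem 4.2 yields

$$
\operatorname{card}S_n\le(2^km\,a)^n\le a^{2n}.
$$

If $m=d+2$, then AM–GM applied to $1,\dots,k$ gives $k!\le(m/2)^k$, and so $\operatorname{card}S_n\le2^m\le a\le a^{2n}$.

Next, AM–GM gives $n!\le n(n/2)^{n-1}$. Splitting $(nk)!$ into $k$ blocks of $n$ consecutive factors, we get

$$
(nk)!\le n!\,(2n)^n(3n)^n\cdots(kn)^n\le2^{1-n}\,n^{nk}\,(k!)^n .
$$

Since $nk\le n\bar d-1\le nm$, it follows that $K\ge2(nm)^{nk}/(nk)!\ge a^n$. □

The simplified bound of Kůrková and Sanguineti (2017, Corollary 6.2) needs no factorials. We obtain it with $n\bar d\ln m$ in place of their $\frac32n\bar d\ln m$.

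**Corollary 5.2.** *For all $d,n$, all $m\ge2$, $\lambda>0$, and $p\in\{1,2\}$, with probability at least $1-e^{\,n\bar d\ln m-m\lambda^2/4}$ one has*

$$
\|f-S_n\|_p^p\ge(1-\lambda)m
\qquad\text{and}\qquad
\|f-\operatorname{span}_nP_d(X)\|_p^p\ge\tfrac12(1-\lambda)m .
$$

**Proof.** By Theorem 4.2, $\operatorname{card}S_n\le m^{2n\bar d}$. So by Proposition 3.1(ii), $\|f-S_n\|_p^p\ge\|f-S_n\|_1\ge(1-\lambda)m$ with the stated probability. For $u\in\mathcal F(X)$, we have $|f(x)-u(x)|\ge1$ wherever $\operatorname{sgn}u(x)\ne f(x)$. Hence $\|f-u\|_p^p\ge\frac12\|f-\operatorname{sgn}u\|_1$, which gives the second inequality. □

For example, when $n\le\lambda^2m/(8\bar d\ln m)$, the exceptional functions form a fraction of at most $e^{-m\lambda^2/8}$ of $\mathcal B(X)$. For fixed $d$ and $\lambda$ and large $m$, this covers every $n$ bounded by a polynomial in $\ln m$.

The last proposition is not part of the proof of (1). It justifies the two corrections made in Section 1.

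**Proposition 5.3.** *Let $0<\lambda<1$.*

*(i) If $m\le d+1$, then for some $m$-point set $X\subset\mathbb R^d$ the left-hand side of (1) is zero.*

*(ii) For fixed $d,n$ and all sufficiently large $m$, inequality (1) with $\|f-S_n\|_2$ in place of $\|f-S_n\|_2^2$ fails for every $X$.*

**Proof.** (i) Take $X$ affinely independent. Then $A=\mathcal F(X)$, and so $S_n=\mathcal B(X)$.

(ii) The set $S_n$ contains both constant functions, and one of them agrees with $f$ on at least half of $X$. So $\|f-S_n\|_2\le\sqrt{2m}$ for every $f$. For large $m$ the probability is therefore zero, while the right-hand side of (1) tends to $1$. □

Thus for $m\le d+1$, inequality (1) holds for all $X$ only when $\lambda\ge1$ or its right-hand side is nonpositive, and in both cases it is trivial. It does fail, for instance, for $m=2$, $d=4$, $n=1$, where $K=8/15$.

## 6. Discussion

Our proof keeps the usual plan of counting functions and then taking a union bound. The simplification lies in the count. Table 1 compares it with the route through Baum and Haussler (1989), with the results used there written out.

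**Table 1.** Steps needed to bound $\operatorname{card}S_n$.

| Step | Earlier route | This paper |
|---|---|---|
| Reformulation for one unit | Regions of an arrangement, or the VC dimension of half-spaces | Not needed |
| Count for one unit | Induction on the number of points and the dimension (Schläfli or Sauer–Shelah) | One extremal choice |
| Closed form | Estimate of a partial sum of binomial coefficients | Not needed: the count is a single term |
| Whole network | Product over units | Product over units |

Lemma 4.1 also needs no general-position assumption or perturbation, because (2) incorporates the convention $\operatorname{sgn}(0)=1$. Describing a classifier by a few labeled points is in the spirit of sample compression (Littlestone & Warmuth, 1986). The price is the factor $2^r$, which the square root in Proposition 3.1(ii) absorbs.

The factorial estimates in Theorem 5.1 serve only to reproduce the constant $K$. The earlier route would need such a comparison too, since it gives the different factor $(e(n+1)m/W)^W$ with $W=n\bar d+1$, for $m\ge W$.

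Kůrková and Sanguineti (2017) deduce (1) from the intermediate estimate $\operatorname{card}S_n\le K$ (their Theorem 5.1), which we neither use nor claim. Its published proof treats the input–output function as constant on each region cut out by the hyperplanes where an output weight or the argument of a hidden unit vanishes. However, $\operatorname{sgn}(2g_1+g_2)=g_1$ and $\operatorname{sgn}(g_1+2g_2)=g_2$ come from the same region. The present proof shows that their main theorem does not depend on this step.

## 7. Conclusions

We proved the Kůrková–Sanguineti lower bound, with its original constants, from one lemma of linear algebra and one exponential moment. With the $l_2$-error squared, as it must be, the proof covers all parameters for which the bound is true and nontrivial. It also replaces the bound on the probability of exceptional functions by its square.
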